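# A NOTE ON MINIMUM DISTANCE ESTIMATION OF COPULA DENSITIES IN ARBITRARY DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a rank-based minimum distance estimate of a $p$-variate copula density whose expected $L_1$ error is at most three times the best possible error plus a remainder with no explicit dependence on $p$. The bound of Biau and Wegkamp involves tubes of radius of order $\sqrt{p\log(np)/n}$ around the boundaries of the Yatracos sets, and a combinatorial condition on these tubes. We remove that condition and reduce the radius to $1/\sqrt n$ in every dimension. For densities bounded by a fixed constant, the remainder is optimal in the worst case up to a logarithmic factor, which disappears when $p$ is fixed. The proof combines a decoupling inequality for the marginal samples with a multiscale maximal inequality.

## 1. Introduction

Let $X$ be a random vector in $\mathbb R^p$, $p\ge2$, with distribution function $H$ and continuous marginals $F_1,\dots,F_p$. By the theorem of Sklar (1959), exactly one distribution function $C$ on $[0,1]^p$ with uniform marginals, the *copula* of $X$, satisfies
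$$H(x_1,\dots,x_p)=C\big(F_1(x_1),\dots,F_p(x_p)\big).$$
We observe $n$ independent copies of $X$ and wish to select, from a class $\mathcal C=\{c_\alpha:\alpha\in\Xi\}$ of copula densities, one that is close in $L_1$ to the density $c$ of $C$. The marginals are unknown, and $c$ need not belong to $\mathcal C$.

Biau and Wegkamp (2005) adapted the method of Yatracos (1985) and Devroye and Lugosi (2001) to this problem. Let $V$ be the Vapnik-Chervonenkis (VC) dimension of the sets $\{c_\alpha>c_{\alpha'}\}$, and let $\phi(\delta)$ be the largest volume of a tube of radius $\delta$ around the boundary of such a set. Their main theorem bounds the expected $L_1$ error by
$$3\inf_\alpha\|c_\alpha-c\|_1+K\,\frac{\sqrt V+\sqrt{\overline V}}{\sqrt n}+K\|c\|_\infty\phi_n,\qquad \phi_n\ge\phi\Big(\sqrt{\tfrac{p\log(np)}{2n}}\Big).\tag{1}$$
Here the tubes must be contained in sets of volume at most $\phi_n$ that form a class of finite VC-dimension $\overline V$. The authors prove (1) for $p=2$, indicate the extension to larger $p$, and leave open the effect of the dimension.

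Later work concerns other criteria. Radulović, Wegkamp, and Zhao (2017) study the empirical copula process indexed by functions for fixed $p$. Bücher and Pakzad (2024) let $p$ grow exponentially but treat margins of fixed order. Alquier, Chérief-Abdellatif, Derumigny, and Fermanian (2023) prove an oracle inequality for the maximum mean discrepancy of a smooth kernel, with a remainder that depends explicitly on $p$. For known marginals, Bousquet, Kane, and Moran (2019) show that the factor 3 cannot in general be lowered by an estimate that stays in the class. We know of no published improvement of the remainder in (1).

Replacing the marginals by their empirical versions moves a typical point by about $\sqrt{p/n}$, so the radius in (1) may seem unavoidable. We show that it is not. Given a bound $M$ on $c$, our estimate satisfies, for all $n$ and $p$,
$$\mathbb E\|\widehat c_n-c\|_1\le3\inf_\alpha\|c_\alpha-c\|_1+KM^{5/4}\Big(\sqrt{\frac Vn}+\psi_n\log^{3/2}\frac e{\psi_n}\Big),\qquad\psi_n=\phi\Big(\frac1{\sqrt n}\Big),\tag{2}$$
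where $K$ is universal. For fixed $p$ we also obtain the remainder $K\sqrt{V/n}+K_p\|c\|_\infty\psi_n$, which sharpens (1) already for $p=2$. Neither result involves $\overline V$.

Section 2 defines the estimate, and Section 3 establishes the maximal inequality. Section 4 contains the main result, a lower bound, and two examples.

## 2. Minimum distance estimation from subsampled ranks

Norms $\|\cdot\|_a$ and inner products $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure $\lambda$, and $\mu(f)=\int f\,d\mu$. The letter $K$ denotes universal constants, and $K_p$ constants that depend on $p$ only.

Let $X_1,\dots,X_n$, $n\ge2$, be the observations and $U_{ij}=F_j(X_{ij})$, so that each $U_i$ has density $c$. Put $r=\lfloor n/2\rfloor$ and fix an integer $1\le m\le r$. Each coordinate receives its own reference sample. Independently of the data, draw independent uniformly distributed injections $\sigma_1,\dots,\sigma_p$ of $\{1,\dots,m\}$ into $\{1,\dots,r\}$, and set
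$$Y_{lj}=U_{\sigma_j(l),j},\qquad R_j(x)=\#\{l\le m:Y_{lj}\le x\},\qquad R(u)=\big(R_1(u_1),\dots,R_p(u_p)\big).$$
Almost surely $R_j(U_{ij})=\#\{l:X_{\sigma_j(l),j}\le X_{ij}\}$, so $R(U_i)$ is observable.

For $k\in\{0,\dots,m\}^p$, let $\beta_k$ be the product of the laws $\mathrm{Beta}(k_j+1,m-k_j+1)$, and define
$$\mathbb B_n=\frac1{n-r}\sum_{i=r+1}^n\beta_{R(U_i)}.$$
This is a subsampled variant of the empirical beta copula of Segers, Sibuya, and Tsukahara (2017).

Let $\mathcal A=\{\{c_\alpha>c_{\alpha'}\}:\alpha,\alpha'\in\Xi\}$ be the Yatracos class, and let $V\ge1$ bound its VC-dimension. The *minimum distance estimate* is $\widehat c_n=c_{\widehat\alpha}$, where $\widehat\alpha$ is any measurable choice with
$$\Delta_{\widehat\alpha}\le\inf_\alpha\Delta_\alpha+\frac1n,\qquad\Delta_\alpha=\sup_{A\in\mathcal A}\Big|\int_Ac_\alpha-\mathbb B_n(A)\Big|.\tag{3}$$

The effect of the unknown marginals is described by the random Markov operator $Sf(u)=\beta_{R(u)}(f)$ and by
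$$\Gamma(q)=\sup_{A\in\mathcal A}\big|\langle q,S\mathbf 1_A-\mathbf 1_A\rangle\big|.$$
Both are functions of the array $Y=(Y_{lj})$. This supremum, like those below, depends continuously on finitely many deterministic integrals over $A$, so it may be taken over a countable subclass.

**Lemma 2.1.** *For every $\alpha\in\Xi$, with $q_\alpha=\min(c,c_\alpha)$,*
$$\mathbb E\|\widehat c_n-c\|_1\le3\|c_\alpha-c\|_1+K\sqrt{V/n}+4\,\mathbb E\,\Gamma(q_\alpha).$$

*Proof.* Scheffé's identity gives $\|\widehat c_n-c_\alpha\|_1\le2(\Delta_{\widehat\alpha}+\Delta_\alpha)\le4\Delta_\alpha+2/n$.

For each $i>r$, draw a point from $\beta_{R(U_i)}$. Given $Y$, these points are independent with law $A\mapsto\langle c,S\mathbf 1_A\rangle$, and $\mathbb B_n$ is a conditional expectation of their empirical measure. The VC inequality [Devroye and Lugosi (2001, Chapters 3 and 4)] and Jensen's inequality yield
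$$\mathbb E\sup_A|\mathbb B_n(A)-\langle c,S\mathbf 1_A\rangle|\le K\sqrt{V/n}.$$
Finally,
$$\langle c,S\mathbf 1_A\rangle-\langle c_\alpha,\mathbf 1_A\rangle=\langle q_\alpha,S\mathbf 1_A-\mathbf 1_A\rangle+\langle c-q_\alpha,S\mathbf 1_A\rangle-\langle c_\alpha-q_\alpha,\mathbf 1_A\rangle,$$
and the last two inner products both lie in $[0,\frac12\|c_\alpha-c\|_1]$. Thus $\mathbb E\Delta_\alpha\le\frac12\|c_\alpha-c\|_1+K\sqrt{V/n}+\mathbb E\,\Gamma(q_\alpha)$, and the triangle inequality concludes. □

## 3. A dimension-free maximal inequality

We measure the regularity of a set by its sensitivity to noise. Let $\xi_1,\dots,\xi_p$ be independent with density $e^{-|x|}/2$. For $u\in[0,1]^p$ and $t>0$, let $u^t$ have coordinates $\operatorname{dist}(u_j+t\xi_j,2\mathbb Z)$. Thus $u^t$ is $u+t\xi$ reflected back into the cube. With $Z$ uniform on the cube and independent of $\xi$, put
$$G_tf(u)=\mathbb Ef(u^t),\qquad N_t(f)=\mathbb E|f(Z)-f(Z^t)|,\qquad\nu(t)=\sup_{A\in\mathcal A}N_t(\mathbf 1_A).$$
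These expectations are over $Z$ and $\xi$ only. The operator $G_t$ multiplies $\prod_j\cos(\pi k_ju_j)$ by $\prod_j(1+\pi^2t^2k_j^2)^{-1}$. Hence the $G_t$ are commuting self-adjoint Markov operators, and $Z^t$ is uniform. Note that $\|f-G_tf\|_1\le N_t(f)$.

With $\partial A$ the boundary of $A$ relative to the cube, the Euclidean tubes of the introduction are
$$A_\delta=\{u\in[0,1]^p:\operatorname{dist}(u,\partial A)\le\delta\},\qquad\phi(\delta)=\sup_{A\in\mathcal A}\lambda(A_\delta),\qquad\psi_n=\phi(n^{-1/2}).$$

We use three assumptions.

- (A.1) The marginals are continuous and the copula has a density $c$.
- (A.2) The VC-dimension of $\mathcal A$ is at most $V<\infty$.
- (A.3) The subsample size satisfies $6m\|c-1\|_2\le r$.

Only (A.2) concerns the model. Condition (A.3) governs the choice of $m$. Since $\|c-1\|_2^2\le\|c\|_\infty-1$, it allows $m=\lfloor r/(6\sqrt M)\rfloor$ whenever $c\le M$.

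**Theorem 3.1.** *Assume (A.1) and (A.2), and let $q$ be a measurable function with $0\le q\le M$.*

*(i) Under (A.3), for every $p$ and every $\ell\in[4,m]$,*
$$\mathbb E\,\Gamma(q)\le KM\Big\{\sqrt{\frac Vm}+e^{-\ell}+\sum_{i\ge0}2^{-i}\,\nu\Big(2^i\sqrt{\ell/m}\Big)\Big\}.$$

*(ii) If $m=r$, then $\mathbb E\,\Gamma(q)\le K_pM\psi_n$, whether or not (A.3) holds.*

*Proof.* Part (i) requires four lemmas. Write $\mathbb E_0$ for expectation when all entries of $Y$ are independent and uniform, and put $\|\zeta\|_{(\ell)}=(\mathbb E_0|\zeta|^\ell)^{1/\ell}$.

The first lemma reduces the problem to $\mathbb E_0$. For two coordinates, second moment computations of this kind are known from the broken sample problem [Bai and Hsing (2005); Jiao, Wu, and Xu (2025)]; see also Han and Niles-Weed (2024). We need a bound that is uniform in $p$.

**Lemma 3.2.** *Under (A.3), $\mathbb E\Psi(Y)\le2\|\Psi(Y)\|_{(2)}$ for every bounded measurable $\Psi$.*

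*Proof.* For $0\le k\le r$, define $J_k:L_2([0,1]^m)\to L_2([0,1]^k)$ by
$$J_kf(x_1,\dots,x_k)=\mathbb Ef(x_{\sigma(1)},\dots,x_{\sigma(m)}),$$
where we average over a uniform injection $\sigma$ and independent uniform $x_{k+1},\dots,x_r$. Put $\bar c=c-1$. Expanding the joint density $\prod_{i\le r}(1+\bar c(u_i))$ and using the symmetry between observations, we get
$$\mathbb E\Psi(Y)=\sum_{k=0}^r\binom rk\big\langle J_k^{\otimes p}\Psi,\bar c^{\,\otimes k}\big\rangle.\tag{4}$$
Here $J_k$ acts on each column, and $\bar c^{\,\otimes k}$ has one factor for each row of a $k\times p$ array.

Let $\mathcal H_d$ be the Hoeffding space of order $d$. It is spanned by the functions of $d$ of the variables that integrate to zero in each of them, and spaces of different orders are orthogonal. Symmetrizing $f$ leaves $J_kf$ unchanged and does not increase $\|f\|_2$. A symmetric $f\in\mathcal H_d$ has the form $\sum_{|I|=d}f_0(x_I)$, with $f_0$ symmetric and the terms orthogonal. For such $f$,
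$$J_kf=\frac{\binom md}{\binom rd}\sum_{I\subset\{1,\dots,k\},\,|I|=d}f_0(x_I),\qquad\|J_kf\|_2^2=\frac{\binom md\binom kd}{\binom rd^2}\|f\|_2^2\le\Big(\frac{mk}{r^2}\Big)^d\|f\|_2^2.$$
Thus $J_k^{\otimes p}$ maps $\mathcal H_{d_1}\otimes\dots\otimes\mathcal H_{d_p}$ into the block with the same indices, with norm at most $(mk/r^2)^{(d_1+\dots+d_p)/2}$.

Because $c$ has uniform marginals, each Hoeffding component of $\bar c$ involves at least two coordinates. Therefore $\bar c^{\,\otimes k}$ lies in the blocks with $d_1+\dots+d_p\ge2k$. For $k\ge1$, the $k$-th term of (4) is then at most
$$\Big(\frac{er}k\Big)^k\Big(\frac{mk}{r^2}\Big)^k\|\bar c\|_2^k\,\|\Psi\|_2\le(e/6)^k\|\Psi\|_2.$$
The term $k=0$ is at most $\|\Psi\|_2$, and $\sum_{k\ge0}(e/6)^k<2$. □

The mean operator $D=\mathbb E_0S$ has the symmetric kernel
$$D(u,v)=\prod_{j=1}^p\Big[(m+1)\sum_{k=0}^mb_k(u_j)b_k(v_j)\Big],\qquad b_k(x)=\binom mkx^k(1-x)^{m-k}.$$
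It is a product $D_1\cdots D_p$ of univariate Bernstein-Durrmeyer operators.

**Lemma 3.3.** *For bounded measurable $f$ and $t\ge m^{-1/2}$,*
$$\|f-Df\|_1\le\iint|f(u)-f(v)|\,D(u,v)\,du\,dv\le4N_t(f).$$

*Proof.* The first inequality is Jensen's. By Derriennic (1981), the Legendre polynomial of degree $d$ on $[0,1]$ is an eigenfunction of $D_j$ with eigenvalue $\prod_{i=1}^d\frac{m+1-i}{m+1+i}$. This number lies in $[0,1]$ and is at least $1-d(d+1)/m$. The same polynomial is an eigenfunction of $f\mapsto-(x(1-x)f')'$ with eigenvalue $d(d+1)$.

Put $\mathcal E(f)=\langle f,f-Df\rangle$. Then $0\le\mathcal E(f)\le\|f\|_2^2$, and for smooth $f$,
$$\mathcal E(f)\le\sum_j\langle f,f-D_jf\rangle\le\frac1m\int|\nabla f|^2\le t^2\int|\nabla f|^2.$$
Let $f_k$ be the coefficients of a general $f$ in the orthonormal cosine basis, and $a_k=\pi^2t^2|k|^2$. Split $f$ according to whether $a_k\le1$. Applying the gradient bound to the first part and the $L_2$ bound to the second gives
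$$\mathcal E(f)\le2\sum_k\min(1,a_k)f_k^2\le4\sum_k\frac{a_k}{1+a_k}f_k^2\le4\langle f,f-G_tf\rangle.$$
If $f$ is an indicator, the double integral equals $2\mathcal E(f)$, while $N_t(f)=2\langle f,f-G_tf\rangle$. The general case follows by integrating over the level sets $\{f>y\}$. □

Let $s_j=(s_{j0},\dots,s_{jm})$ be the spacings of the $j$-th column of $Y$, that is, $s_{jk}=\lambda\{R_j=k\}$. Under $\mathbb E_0$, the vectors $s_j$ are independent and uniform on the simplex. Consider a continuously differentiable map $s\mapsto\mu(s)$ from the open simplex to the positive probability vectors on a finite set. We call it *$L$-regular* if, along every smooth path,
$$\sum_y\frac{\dot\mu_y^2}{\mu_y}\le L^2\sum_k\frac{\dot s_k^2}{s_k}.$$
This property is stable under products, which is why $p$ is absent from the next lemma. Its proof adapts the rotation argument of Maurey and Pisier [Pisier (1986)].

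**Lemma 3.4.** *Let $\mu_1,\dots,\mu_p$ be $L$-regular and $\mu=\mu_1(s_1)\otimes\dots\otimes\mu_p(s_p)$. Let $\mathcal F$ be a class of $[0,1]$-valued functions whose $\varepsilon$-covering number in $L_2(Q)$ is at most $(e/\varepsilon)^v$ for every probability $Q$ and $0<\varepsilon\le1$. Then, for $\ell\ge1$,*
$$\Big\|\sup_{f\in\mathcal F}|\mu(f)-\mathbb E_0\mu(f)|\Big\|_{(\ell)}\le KL\sqrt{\frac{v+\ell}m}.$$

*Proof.* Write $s_{jk}=|x_{jk}|^2$, where $x_1,\dots,x_p$ are independent and uniform on the unit sphere of $\mathbb C^{m+1}=\mathbb R^{2m+2}$. An independent copy can be written $x_j'=x_j\cos\theta_j+w_j\sin\theta_j$, where $(x_j,w_j)$ is a uniform real orthonormal pair, independent of $\theta_j\in(0,\pi)$. Join the two copies by
$$x_j(\tau)=x_j\cos(\tau\theta_j)+w_j\sin(\tau\theta_j),\qquad0\le\tau\le1,$$
and let $\mu^\tau$ be the corresponding product measure. Almost surely no complex coordinate vanishes on this path, since $x_{jk}$ and $x'_{jk}$ are linearly independent over $\mathbb R$. By the inequalities of Jensen and Minkowski, it suffices to bound the $\ell$-th moment of $\sup_f|\frac d{d\tau}\mu^\tau(f)|$ for fixed $\tau$.

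Condition on $x(\tau)$ and the angles. By rotation invariance, the vectors $\dot x_j/\theta_j$ are independent and uniform on the unit spheres of the tangent spaces, which have dimension $2m+1$. Hence, for every tangent vector $a=(a_1,\dots,a_p)$,
$$\mathbb E\big[e^{a\cdot\dot x}\mid x(\tau),\theta\big]\le\exp\Big(\frac{\pi^2|a|^2}{2(2m+1)}\Big).$$
The score $\dot\mu^\tau/\mu^\tau$ is a sum of $p$ terms that are independent and centered under $\mu^\tau$. Its variance is therefore at most $L^2\sum_{j,k}\dot s_{jk}^2/s_{jk}\le4L^2|\dot x|^2$. By the Cauchy-Schwarz inequality, $\frac d{d\tau}\mu^\tau(f)$ is a linear form in $\dot x$ of norm at most $2L\|f\|_{L_2(\mu^\tau)}$.

This derivative is also linear in $f$. It is thus conditionally a sub-Gaussian process for the norm $KLm^{-1/2}\|\cdot\|_{L_2(\mu^\tau)}$. By Dudley's inequality in tail form [Vershynin (2018, Theorem 8.1.6)], applied to $\mathcal F\cup\{0\}$, its supremum in absolute value exceeds $KLm^{-1/2}(\sqrt{v+1}+y)$ with probability at most $2e^{-y^2}$. Integrating this tail proves the lemma. □

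**Lemma 3.5.** *Let $0<t\le1$ and $u\in[0,1]^p$. As functions of $s_j$, the laws given $Y$ of*
$$R_j(Z_j),\qquad\big(R_j(Z_j),R_j(Z_j^t)\big),\qquad R_j(u_j^t)$$
*are respectively $1$-regular, $K$-regular, and $(K/t)$-regular.*

*Proof.* The first law is $s_j$ itself. For the others, drop the index $j$ and put $b=1/t\ge1$. Summing over reflections shows that $x^t$ has density $g(x,\cdot)$, where $g$ is symmetric and
$$g(x,y)=\frac{b\cosh(bx)\cosh(b(1-y))}{\sinh b},\qquad x\le y.$$
In particular, $g$ is positive and Lipschitz, $g(x,y)\le3be^{-b|x-y|}$, and $|\partial_y\log g|\le b$.

Given $\dot s$, let $\eta$ be the continuous function with $\eta(0)=0$ and slope $\dot s_k/s_k$ on the cell $\{R=k\}$. At each endpoint of a cell, $\eta$ equals the velocity of that endpoint. Moreover,
$$\eta(1)=0,\qquad\|\eta'\|_2^2=\sum_k\dot s_k^2/s_k,\qquad\eta(x)^2\le\min(x,1-x)\,\|\eta'\|_2^2.$$

Under the third law, the derivative of the mass of a cell is the integral over that cell of $\partial_y(\eta(y)g(u,y))$. The Cauchy-Schwarz inequality on each cell gives
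$$\sum\frac{\dot\mu^2}\mu\le\int\big(\eta'(y)+\eta(y)\,\partial_y\log g(u,y)\big)^2g(u,y)\,dy\le(6b+2b^2)\|\eta'\|_2^2.$$

Under the second law, the same argument on rectangles gives
$$\sum\frac{\dot\mu^2}\mu\le\iint\big(\eta'(x)+\eta'(y)+\zeta(x,y)\big)^2g(x,y)\,dx\,dy,$$
where $\zeta$ is symmetric and, for $x<y$,
$$\zeta(x,y)=b\tanh(bx)\,\eta(x)-b\tanh(b(1-y))\,\eta(y).$$
Since $1-\tanh z\le2e^{-2z}$,
$$|\zeta(x,y)|\le b|\eta(x)-\eta(y)|+2be^{-2bx}|\eta(x)|+2be^{-2b(1-y)}|\eta(y)|.$$
Both marginals of $g$ are uniform, and $\int_0^\infty4b^2xe^{-4bx}dx=1/4$. So the squares of the last two terms, and those of $\eta'(x)$ and $\eta'(y)$, each integrate against $g$ to at most $\|\eta'\|_2^2$. For the remaining term, $\int_0^{1-z}(\eta(x+z)-\eta(x))^2dx\le z^2\|\eta'\|_2^2$ yields
$$b^2\iint(\eta(x)-\eta(y))^2g(x,y)\,dx\,dy\le6b^3\|\eta'\|_2^2\int_0^\infty z^2e^{-bz}dz=12\|\eta'\|_2^2.\qquad\square$$

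*Conclusion of the proof of (i).* By homogeneity we may take $M=1$. By Lemma 3.2, it suffices to bound $\|\Gamma(q)\|_{(2)}$.

The indicators of the sets in $\mathcal A$ have covering numbers at most $(e/\varepsilon)^{KV}$ in every $L_2(Q)$ [Haussler (1995)]. By Jensen's inequality, so do the functions $k\mapsto\beta_k(A)$. After changing $K$, the same holds for $k\mapsto\beta_k(q)\beta_k(A)$ and for $(k,k')\mapsto|\beta_k(A)-\beta_{k'}(A)|$. We apply Lemma 3.4 to each of the three laws of Lemma 3.5.

First, $\mathbb E_0\langle Sq,S\mathbf 1_A\rangle=(m+1)^{-p}\sum_k\beta_k(q)\beta_k(A)=\langle q,D\mathbf 1_A\rangle$. The first law therefore gives
$$\Big\|\sup_A|\langle Sq,S\mathbf 1_A\rangle-\langle q,D\mathbf 1_A\rangle|\Big\|_{(2)}\le K\sqrt{V/m}.\tag{5}$$

Second, let $\widehat\nu(t)=\sup_AN_t(S\mathbf 1_A)$ and $m^{-1/2}\le t\le1$. The quantity $\mathbb E_0\|S\mathbf 1_A-\mathbf 1_A\|_1$ is the double integral of Lemma 3.3 with $f=\mathbf 1_A$. Hence
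$$\mathbb E_0N_t(S\mathbf 1_A)\le N_t(\mathbf 1_A)+2\,\mathbb E_0\|S\mathbf 1_A-\mathbf 1_A\|_1\le9\nu(t),$$
and the second law gives
$$\|\widehat\nu(t)\|_{(4)}\le9\nu(t)+K\sqrt{V/m}.\tag{6}$$

Third, let $h=Dq-Sq$, so that $|h|\le1$. For fixed $u$, apply Lemma 3.4 to the third law and the single function $k\mapsto\beta_k(q)$. Integrating the resulting moment bound over $u$ gives
$$\big\|\,\|G_th\|_a\big\|_{(a)}\le\frac Kt\sqrt{\frac am},\qquad a\ge1,\quad 0<t\le1.\tag{7}$$

Now let $t_i=2^i\sqrt{\ell/m}$, and let $i^*$ be the last index with $t_i\le1$. Writing $F=S\mathbf 1_A$, we have
$$\langle q,F-\mathbf 1_A\rangle=\langle q,D\mathbf 1_A-\mathbf 1_A\rangle+\langle q,F-DF\rangle+\big[\langle Sq,F\rangle-\langle q,D\mathbf 1_A\rangle\big]+\langle h,F\rangle.$$
By Lemma 3.3, the first two terms are at most $4\nu(t_0)$ and $4\widehat\nu(t_0)$ in absolute value. Thus (5) and (6) control everything except $\langle h,F\rangle$.

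Since the operators $G_t$ commute and are self-adjoint,
$$\langle h,F\rangle=\langle h,F-G_{t_0}F\rangle+\langle G_{t_{i^*}}h,F\rangle+\sum_{i<i^*}\Big[\langle G_{t_i}h,F-G_{t_{i+1}}F\rangle-\langle G_{t_{i+1}}h,F-G_{t_i}F\rangle\Big].$$
The first term is bounded by $\widehat\nu(t_0)$. The second is bounded by $\|G_{t_{i^*}}h\|_2$, which contributes at most $K/\sqrt m$ by (7), because $t_{i^*}>1/2$.

For the sum, let $|i-i'|=1$. We use Hölder's inequality, the bound $|F-G_tF|\le1$, and the inequality $x^{1-1/\ell}\le e(x+e^{-\ell})$ to get
$$\sup_A|\langle G_{t_i}h,F-G_{t_{i'}}F\rangle|\le\|G_{t_i}h\|_\ell\,\widehat\nu(t_{i'})^{1-1/\ell}\le e\,\|G_{t_i}h\|_\ell\big(\widehat\nu(t_{i'})+e^{-\ell}\big).$$
As $\ell\ge4$, the Cauchy-Schwarz inequality, (6), and (7) bound the norm $\|\cdot\|_{(2)}$ of the right-hand side by
$$K2^{-i}\Big(\nu(t_{i'})+\sqrt{V/m}+e^{-\ell}\Big).$$
Summation over the scales proves (i).

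*Proof of (ii).* For each $j$, let $W_{j,1}<\dots<W_{j,m+1}$ be the order statistics of a new independent uniform sample. Put
$$T_j(x)=W_{j,R_j(x)+1},\qquad T(u)=\big(T_1(u_1),\dots,T_p(u_p)\big).\tag{8}$$
Then $Sf(u)=\mathbb E[f(T(u))\mid Y]$. With $k=R_j(x)$,
$$|T_j(x)-x|\le\Big|W_{j,k+1}-\frac{k+1}{m+1}\Big|+\Big|\frac{k+1}{m+1}-\frac km\Big|+\Big|\frac km-x\Big|.\tag{9}$$
The middle term is at most $1/m$. The other two are bounded by Kolmogorov-Smirnov statistics, which exceed $y$ with probability at most $2e^{-2my^2}$ [Massart (1990)]. Hence $\rho=\sup_u|T(u)-u|$ satisfies $\mathbb E(2+\sqrt n\rho)^p\le K_p$. As in Biau and Wegkamp (2005, Lemma 3.5), $\mathbf 1_A(u)\ne\mathbf 1_A(T(u))$ forces $u\in A_\rho$. Therefore $\mathbb E\,\Gamma(q)\le M\,\mathbb E\phi(\rho)$.

It remains to show that $\phi(x\delta)\le(x+2)^p\phi(\delta)$ for $x\ge0$. Take a maximal subset of $\partial A$ with mutual distances greater than $2\delta$, and consider balls centered at its points, intersected with the cube. The balls of radius $\delta$ are disjoint and lie in $A_\delta$. Those of radius $(x+2)\delta$ cover $A_{x\delta}$, and by convexity of the cube their volumes are larger by a factor of at most $(x+2)^p$. This proves Theorem 3.1. □

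## 4. Main result

Put $M_\alpha=\min(\|c\|_\infty,\|c_\alpha\|_\infty)$, and interpret $x\log^{3/2}(e/x)$ as $0$ at $x=0$.

**Theorem 4.1.** *Assume (A.1) and (A.2), and let $\widehat c_n$ be defined by (3). The following bounds hold for all $n\ge2$, all $p\ge2$, and every $\alpha\in\Xi$ with $M_\alpha<\infty$.*

*(i) Under (A.3), with a universal constant $K$,*
$$\mathbb E\|\widehat c_n-c\|_1\le3\|c_\alpha-c\|_1+KM_\alpha\sqrt{\frac nm}\,\Big(\sqrt{\frac Vn}+\psi_n\log^{3/2}\frac e{\psi_n}\Big).$$

*(ii) If $m=r$, then, without (A.3),*
$$\mathbb E\|\widehat c_n-c\|_1\le3\|c_\alpha-c\|_1+K\sqrt{\frac Vn}+K_pM_\alpha\psi_n.$$

*Proof.* Part (ii) follows from Lemma 2.1 and Theorem 3.1(ii). For (i), we first prove an analogue on the cube of the Gaussian inequality of Ledoux (1994) between noise sensitivity and surface area:
$$\nu(t)\le2(1+t/\delta)\,\phi(\delta),\qquad t,\delta>0.\tag{10}$$
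For nonempty $A$, let $f=(1-\operatorname{dist}(\cdot,A)/\delta)_+$. Then $|f-\mathbf 1_A|\le\mathbf 1_{A_\delta}$ and, almost everywhere, $|\nabla f|\le\mathbf 1_{A_\delta}/\delta$. Extend $f$ by reflection to the torus $(\mathbb R/2\mathbb Z)^p$, and let $Z'$ be uniform there. For each $\tau$, the point $Z'+\tau\xi$ is uniform and independent of $\xi$. Since $\mathbb E|a\cdot\xi|\le\sqrt2|a|$ for every vector $a$,
$$N_t(f)\le\int_0^t\mathbb E|\xi\cdot\nabla f(Z'+\tau\xi)|\,d\tau\le\sqrt2\,t\,\lambda(A_\delta)/\delta.$$
Together with $N_t(\mathbf 1_A)\le N_t(f)+2\lambda(A_\delta)$, this gives (10).

If $m<4$, assertion (i) is trivial, because the error is at most $2$. Otherwise take $\ell=\min\{m,4\log(e/\psi_n)\}$, so that $e^{-\ell}\le m^{-1/2}+\psi_n$. Use (10) with $\delta=n^{-1/2}$ when $2^i\le1/\psi_n$, and $\nu\le1$ for the remaining indices. This yields
$$\sum_{i\ge0}2^{-i}\nu\big(2^i\sqrt{\ell/m}\big)\le K\sqrt{\frac{\ell n}m}\,\psi_n\log\frac e{\psi_n}.$$
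Lemma 2.1 and Theorem 3.1(i) complete the proof. □

**Remark 1.** The choice $m=\lfloor r/(6\sqrt M)\rfloor$ gives (2); if this integer is zero, (2) is trivial. When no bound on $\|c\|_2$ is known, take $m=\lceil r/a_n\rceil$, where $1\le a_n\le r$ and $a_n\to\infty$ arbitrarily slowly. Then (A.3) holds as soon as $a_n\ge12\|c-1\|_2$, and $n/m\le3a_n$. Part (ii) needs no tuning. As in (1), the quantities $V$, $\phi$, and $\|c\|_\infty$ may themselves vary with $p$ in a particular family.

**Remark 2.** For a fixed class, (A.2) alone implies $\nu(t)\to0$ as $t\to0$. Indeed, $N_t(f)\to0$ for continuous $f$, the functional $N_t$ is $2$-Lipschitz on $L_1$, and a VC-class is totally bounded in $L_1$. For bounded $c$, Lemma 2.1 and Theorem 3.1(i) with $\ell=\log m$ thus give a vanishing remainder without any condition on tubes.

The next result shows that the radius $n^{-1/2}$ cannot be reduced, and that the factor $M_\alpha$ in part (ii) is needed.

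**Proposition 4.2.** *Let $p\ge2$ and $M\ge2$, and let $n,k$ be positive integers. There is a class $\mathcal C$ of two copula densities bounded by $M$, with $V=1$ and $\phi(\delta)\le60k\delta$ for all $\delta>0$, such that every estimate $\widetilde c_n$ satisfies*
$$\mathbb E\|\widetilde c_n-c\|_1\ge\frac1{32}\min\Big(1,\frac{Mk}{\sqrt n}\Big)$$
*for some $c\in\mathcal C$ and some continuous marginals.*

*Proof.* Let $\gamma_a$ interpolate linearly between $(0,0)$, $(a,1/2)$, and $(1,1)$. Set
$$c_a(u)=M\,\mathbf 1\big\{(2k\gamma_a(u_1)-u_2)\bmod1\in[0,1/M)\big\}.$$
The map $2k\gamma_a\bmod1$ preserves Lebesgue measure, so $c_a$ is a copula density. Let $\mathcal C=\{c_{1/2},c_{1/2+\varepsilon}\}$, with $\varepsilon=\frac14\min\{n^{-1/2},(kM)^{-1}\}$.

The two nonempty Yatracos sets are disjoint, so $V=1$. In the $(u_1,u_2)$-square their boundaries lie on at most $8k+12\le20k$ lines. Each line has a tube of area at most $3\delta$, which gives the bound on $\phi$.

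For $u_1\le1/2$, the two values of $2k\gamma_a(u_1)$ differ by an amount between $2k\varepsilon u_1$ and $1/(2M)$. Hence
$$\|c_{1/2+\varepsilon}-c_{1/2}\|_1\ge\int_0^{1/2}4Mk\varepsilon u_1\,du_1=Mk\varepsilon/2.$$

If $U$ has density $c_a$, the vector $X=(\gamma_a(U_1),U_2,\dots,U_p)$ has continuous marginals and copula density $c_a$. Its own density is $2a\,c_{1/2}(x)$ for $x_1\le1/2$, and $2(1-a)c_{1/2}(x)$ otherwise. The two laws of the sample therefore have $\chi^2$-divergence $(1+4\varepsilon^2)^n-1\le e^{1/4}-1$, and total variation distance at most $1/2$. By Le Cam's two-point inequality, one of the two risks is at least a quarter of the $L_1$ distance between the candidates. □

We do not know whether the logarithm in part (i) can be removed, and we do not claim that the power of $M$ in (2) is optimal. We close with two examples.

**Example 1.** Let $\chi$ be the $1$-periodic function equal to $1$ on $[0,1/2)$ and to $-1$ on $[1/2,1)$. Fix $2\le d\le p/2$, and consider a dependence carried by $d$ unknown coordinates:
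$$c_{I,\theta}(u)=1+\theta\,\chi\Big(\sum_{j\in I}u_j\Big),\qquad|I|=d,\quad|\theta|\le1.$$
Each Yatracos set is a Boolean function of two such signs. There are at most $16\binom pd^2$ of these sets, so $V\le Kd\log(p/d)$. Each sum is uniform modulo $1$ and $\sqrt d$-Lipschitz, so $\phi(\delta)\le8\sqrt d\,\delta$. For any copula density $c\le2$, the remainder in (2) is at most
$$K\sqrt{\frac dn}\,\Big(\sqrt{\log(p/d)}+\log^{3/2}n\Big).$$

Signs attached to distinct sets are pairwise independent. Hence $\|c_{I,\theta}-c_{I',\theta}\|_1=|\theta|$, while $\int c_{I,\theta}\log c_{I,\theta}\le\theta^2$. Fano's inequality [Tsybakov (2009, Chapter 2)] then gives a minimax lower bound of order $\min\{1,\sqrt{d\log(p/d)/n}\}$, even for known marginals. In particular, the term $\sqrt{V/n}$ is necessary.

By comparison, the tube term in (1) is at least of order $\min\{1,\sqrt{dp\log(np)/n}\}$. For $d=\lfloor p/2\rfloor$, bound (1) requires about $p^2$ observations and (2) about $p$, up to logarithms. For fixed $d$, the remainder in (2) vanishes as soon as $\log p=o(n)$.

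**Example 2.** Biau and Wegkamp raised the question of dimension for the Gaussian copula densities $c_\Sigma$, where $\Sigma$ ranges over the nonsingular $p\times p$ correlation matrices. These densities are unbounded unless $\Sigma$ is the identity, so we return to Lemma 2.1. We claim that, with $m=r$ and for every copula density $c$,
$$\mathbb E\|\widehat c_n-c\|_1\le\inf_\Sigma\Big\{3\|c_\Sigma-c\|_1+\frac K{\sqrt n}\sum_{j=1}^p\sqrt{(\Sigma^{-1})_{jj}}\Big\}.\tag{11}$$

In the normal scores $z_j=\Phi^{-1}(u_j)$, the Yatracos sets are defined by quadratic inequalities, so $V\le Kp^2$. As $(\Sigma^{-1})_{jj}\ge1$, the remainder in (11) absorbs $\sqrt{V/n}$.

Let $\Lambda(x)=x^{3/4}-(1-x)^{3/4}$ and $\rho_j=\sup_x|\Lambda(T_j(x))-\Lambda(x)|$, with $T_j$ as in (8). Pass from $u$ to $T(u)$ one coordinate at a time. At step $j$, membership in $A$ can change only if one of at most two roots, which do not depend on $u_j$, lies between $u_j$ and $T_j(u_j)$. The set of such $u_j$ has $d\Lambda$-measure at most $4\rho_j$. Consequently,
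$$\mathbb E\,\Gamma(q_\Sigma)\le4\sum_j\mathbb E\rho_j\int\sup_{u_j}\frac{c_\Sigma(u)}{\Lambda'(u_j)}\,du_{-j}.$$

To bound $\mathbb E\rho_j$, split as in (9). The middle term contributes at most $2m^{-3/4}$. For the other two, the inequality
$$|\Lambda(x)-\Lambda(y)|\le|x-y|\big(y^{-1/4}+(1-y)^{-1/4}\big)$$
leads to uniform empirical processes indexed by $\{y^{-1/4}\mathbf 1_{[0,y]}:0<y<1\}$ and its mirror image. These are VC-subgraph classes with square integrable envelopes. Hence $\mathbb E\rho_j\le K/\sqrt n$ [van der Vaart and Wellner (1996, Theorems 2.6.7 and 2.14.1)].

Under $c_\Sigma$, given the other scores, $z_j$ is normal with variance $\omega^2=1/(\Sigma^{-1})_{jj}$ and with a mean $a$ whose law is $N(0,1-\omega^2)$. Also $\Lambda'(u_j)\ge\frac34e^{z_j^2/8}$. The integral above is therefore at most
$$\frac4{3\omega}\,\mathbb E\sup_z\exp\Big(\frac{3z^2}8-\frac{(z-a)^2}{2\omega^2}\Big)=\frac4{3\omega}\,\mathbb E\exp\Big(\frac{3a^2}{8-6\omega^2}\Big)=\frac{4\sqrt{4-3\omega^2}}{3\omega}\le\frac8{3\omega}.$$
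This proves (11). When the smallest eigenvalue of $\Sigma$ is at least $\kappa$, the remainder is at most $Kp/\sqrt{\kappa n}$. For fixed $\kappa$, this is the order of the VC term that is already present when the marginals are known.
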